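# Quantile-Only Regression: An Elementary Proof of Asymptotic Normality under Increasing Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

When a statistical release lists group quantiles and omits group means, a linear model for the means can be fitted to integrals of the interpolated quantiles. Iwasawa and Nakanishi (2026) bound the error of this estimator and prove that it is asymptotically normal once its discretization bias is subtracted. We give short, self-contained proofs of both theorems. The main step compares each reconstructed mean with the unreleased sample mean, using only the mean and variance of a Beta distribution. The central limit theorem for i.i.d. vectors then gives the limit, without a Bahadur representation or empirical process theory. The argument also removes the density conditions and the rate condition on the grid from the normality theorem.

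## 1 Introduction

Published tables often describe an outcome by a list of percentiles for each group. An analyst who wants to regress group averages on group characteristics must first rebuild the averages from those percentiles. Iwasawa and Nakanishi (2026), henceforth IN, do so by interpolating the reported quantiles, integrating the interpolant, and applying weighted least squares.

Their asymptotic theory has two main results. Their Theorem 1 bounds the estimation error by a discretization term plus a sampling term. Their Theorem 2 gives a normal limit whose covariance matrix is the one that would be obtained from the group sample means. The second result is the harder one, because the number of quantiles grows and the outermost levels tend to zero and one. IN handle this by linearizing all the sample quantiles simultaneously.

This paper asks whether that linearization is needed, and shows that it is not. The argument has three steps.

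First, integrating the interpolant is the same as rounding each level $u\in(0,1)$ to the nearest disclosed level and averaging the sample quantile found there. Without rounding, the same average is exactly the sample mean. Apart from the deterministic bias, the two means therefore differ by an average of short increments of the quantile estimation error.

Second, the expected size of an average can be bounded one term at a time, so no bound on a random supremum is required. Each increment is controlled by differences of uniform order statistics, which have Beta distributions. This gives a finite-sample inequality that holds for every grid.

Third, once sample means have replaced the reconstructed means, the leading term is a sum of i.i.d. vectors that do not depend on the grid.

The resulting theorem is stronger than the original. IN assume that each group has a continuously differentiable density bounded away from zero on a compact interval, and that the largest gap $\Delta$ in the grid satisfies $\Delta^2=O(N^{-1/2})$, where $N$ is the sample size. We keep their smoothness assumption on the quantile function, assume nothing about a density, and require only $\Delta\to0$.

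The closest earlier proofs are those of IN. Their October 2026 version derives a uniform Bahadur (1966) representation from the Dvoretzky–Kiefer–Wolfowitz inequality, an entropy bound for intervals, and the local maximal inequality of van der Vaart and Wellner (2011). It then proves convergence of a grid-dependent influence function and applies the Lindeberg–Feller theorem. Their revision of December 8, 2026 shortens the first part by quoting the Bahadur–Kiefer bound (Kiefer 1967; Csörgő and Révész 1981, Theorem 5.2.1), which then carries the difficulty. Another available route is weak convergence of the quantile process, obtained from Donsker's theorem and the functional delta method (van der Vaart 1998, Chapter 21). Our proof uses none of these results. For Theorem 1, which was already elementary, we keep IN's decomposition and only shorten the calculation.

The individual ingredients are classical. Reduction to uniform or exponential spacings is a standard device for linear combinations of order statistics (Chernoff, Gastwirth and Johns 1967), as is viewing such combinations as integrals of the quantile process (Bickel 1967; Shorack 1972). Stigler (1969) and Duttweiler (1973) control linear approximations through moments of the remainder. Bobkov and Ledoux (2019) integrate Beta moments over the quantile level to bound Wasserstein distances, and our Proposition 1 is a calculation of that kind. Nearest-point weights are familiar in numerical integration (Pagès 1998). Our contribution is to combine these ideas in a direct comparison with the sample mean, so that no influence function has to be derived.

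Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Supplemental Material A, which follows the references, contains the proofs.

## 2 Model and Estimation

We use the model of IN. There are $N$ observations $(Y_i,X_i)$ with $Y_i\in\mathbb R$. The covariate space is partitioned into a fixed number $G$ of measurable groups, and $X_i\in g$ means that observation $i$ falls in group $g$. This group has size $n_g$, sample mean $\bar Y_g$, and a nonrandom vector of characteristics $x_g\in\mathbb R^p$. The conditional law of $Y_i$ given $X_i\in g$ has distribution function $F_g$, mean $m_g$, and quantile function $Q_g(t)=\inf\{y:F_g(y)\ge t\}$. For $0<t<1$, the sample quantile $\widehat Q_g(t)$ is the $\lceil n_gt\rceil$-th smallest outcome in the group.

The release contains $n_g$, $x_g$, and the values of $\widehat Q_g$ on a nonrandom grid $0<\tau_1<\dots<\tau_K<1$. The grid may change with $N$, and we suppress this dependence. Put $\tau_0=0$, $\tau_{K+1}=1$, and

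$$
\Delta=\max_{0\le k\le K}(\tau_{k+1}-\tau_k).
$$

The reconstructed mean $\hat m_g$ is the integral over $(0,1)$ of the function that joins the points $(\tau_k,\widehat Q_g(\tau_k))$, $1\le k\le K$, linearly and is constant below $\tau_1$ and above $\tau_K$. Hence $\hat m_g=\sum_{k=1}^K w_k\widehat Q_g(\tau_k)$, where each interior gap gives half its length to each of its endpoints, and the two end gaps give their whole lengths to $\tau_1$ and $\tau_K$.

Let $\rho(u)$ be the point of $\{\tau_1,\dots,\tau_K\}$ nearest to $u$, with ties broken downward. Then $|\rho(u)-u|\le\Delta$, and $w_k$ is the length of $\{u\in(0,1):\rho(u)=\tau_k\}$. The three means can therefore be written as

$$
m_g=\int_0^1Q_g(u)\,du,\qquad
\bar Y_g=\int_0^1\widehat Q_g(u)\,du,\qquad
\hat m_g=\int_0^1\widehat Q_g(\rho(u))\,du,
\tag{1}
$$

and the discretization bias is

$$
b_g=\sum_{k=1}^Kw_kQ_g(\tau_k)-m_g
=\int_0^1\{Q_g(\rho(u))-Q_g(u)\}\,du.
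\tag{2}
$$

The estimator minimizes $\sum_gn_g(\hat m_g-x_g'\beta)^2$. With $\hat\pi_g=n_g/N$ and $\widehat\Sigma=\sum_g\hat\pi_gx_gx_g'$, it equals

$$
\hat\beta=\sum_{g=1}^G\widehat A_g\hat m_g,\qquad
\widehat A_g=\hat\pi_g\widehat\Sigma^{-1}x_g.
$$

## 3 Asymptotic Theory: Increasing Quantile Disclosure

All limits are taken as $N\to\infty$. Assumptions 1–5 and Theorems 1 and 2 are numbered as in IN.

### 3.1 Assumptions

**Assumption 1 (Sampling).** The pairs $(Y_i,X_i)$ are i.i.d.

**Assumption 2 (Linear Group Means).** There is a vector $\beta_0$ with $m_g=x_g'\beta_0$ for all $g$.

**Assumption 3 (Smoothness).** One of the following holds on $(0,1)$:

(i) every $Q_g$ is Lipschitz with constant $L$;

(ii) every $Q_g$ is twice continuously differentiable, with $|Q_g''|\le M$.

**Assumption 4 (Quantile Error).** For every $g$ there is a sequence $r_{g,N}\to0$ such that

$$
\sum_{k=1}^Kw_k\,|\widehat Q_g(\tau_k)-Q_g(\tau_k)|=O_p(r_{g,N}).
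$$

**Assumption 5 (Design).** For every $g$, $\hat\pi_g\to_p\pi_g=P(X_i\in g)\in(0,1)$. The matrix $\Sigma=\sum_g\pi_gx_gx_g'$ is positive definite.

A bounded second derivative on $(0,1)$ forces a bounded first derivative. Thus Assumption 3(ii) implies 3(i), and we write $L$ for a common Lipschitz constant in both cases. Each $Q_g$ extends continuously to $[0,1]$, and the support of $F_g$ is $[Q_g(0),Q_g(1)]$.

Under Assumption 5, all groups are nonempty and $\widehat\Sigma$ is invertible with probability tending to one. Identities involving $\hat\beta$ are understood on that event. Moreover, $\widehat A_g\to_pA_g=\pi_g\Sigma^{-1}x_g$. Since $\sum_g\widehat A_gx_g'$ is the identity matrix, Assumption 2 gives

$$
\hat\beta-\beta_0=\sum_{g=1}^G\widehat A_g(\hat m_g-m_g).
\tag{3}
$$

### 3.2 Discretization Bias and Consistency

Let $a=1$ under Assumption 3(i) and $a=2$ under Assumption 3(ii), and put $r_N=\max_gr_{g,N}$. We begin with the usual error bound for the trapezoidal rule.

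**Lemma 1 (Discretization Bias).** *Assumption 3(i) implies $|b_g|\le L\Delta$. Assumption 3(ii) implies $|b_g|\le(L+M)\Delta^2$.*

Together with (3), this yields the first theorem of IN.

**Theorem 1 (Regression Error Bound).** *If Assumptions 2–5 hold, then*

$$
\hat\beta-\beta_0=O_p(\Delta^a+r_N).
$$

In particular, $\hat\beta$ is consistent whenever $\Delta\to0$.

### 3.3 Sampling Error and $\sqrt N$ Consistency

The next lemma is the only estimate for order statistics that we need. Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered values of $n\ge1$ independent uniform variables on $(0,1)$. Define

$$
e(t)=U_{(\lceil nt\rceil)}-t\quad(0<t<1),\qquad e(0)=e(1)=0.
$$

**Lemma 2 (Increments of Uniform Quantiles).** *For all $s,t\in[0,1]$,*

$$
\sqrt n\,E|e(t)-e(s)|\le\sqrt{|t-s|+\frac6{n+1}}.
$$

*In particular, $\sqrt n\,E|e(t)|\le2$.*

One consequence is that Assumption 4 is automatic under random sampling.

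**Proposition 1 (Parametric Rate).** *If Assumptions 1, 2, 3 and 5 hold, then Assumption 4 holds with $r_{g,N}=N^{-1/2}$. Hence $\hat\beta-\beta_0=O_p(N^{-1/2})$ whenever $\Delta^a=O(N^{-1/2})$.*

This is Proposition 1 of IN without its density conditions.

### 3.4 Comparison with the Sample Mean and Normality

Write $Z_g=\widehat Q_g-Q_g$ for the quantile estimation error. Equations (1) and (2) give the exact identity

$$
D_g:=\hat m_g-\bar Y_g-b_g=\int_0^1\{Z_g(\rho(u))-Z_g(u)\}\,du.
\tag{4}
$$

The integrand is an increment of $Z_g$ over a distance of at most $\Delta$. Bounding its expectation for each fixed $u$ gives the central estimate.

**Lemma 3 (Comparison with the Sample Mean).** *Let Assumptions 1 and 3(ii) hold. For every grid and every $n\ge1$ with $P(n_g=n)>0$,*

$$
\sqrt n\,E\bigl(|D_g|\bigm|n_g=n\bigr)\le L\sqrt{\Delta+\frac6{n+1}}+2M\Delta.
$$

The bound depends on the grid only through $\Delta$, so levels close to zero or one need no separate treatment.

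To state the limit theorem, define

$$
B_N=\sum_{g=1}^GA_gb_g,\qquad
\Psi_g(y)=\Sigma^{-1}x_g(y-m_g),\qquad
\xi_i=\sum_{g=1}^G\mathbf 1\{X_i\in g\}\Psi_g(Y_i).
$$

IN's statement also identifies $\Psi_g$ as the limit of their grid-dependent influence function

$$
\Psi_{g,N}(y)=\Sigma^{-1}x_g\sum_{k=1}^Kw_k\bigl(\tau_k-\mathbf 1\{y\le Q_g(\tau_k)\}\bigr)Q_g'(\tau_k).
$$

Here we have written $Q_g'(\tau_k)$ for their $1/f_g(Q_g(\tau_k))$, to which it is equal under their conditions on the density $f_g$.

**Theorem 2 (Asymptotic Normality).** *If Assumptions 1, 2, 3(ii) and 5 hold and $\Delta\to0$, then*

$$
\sqrt N\,(\hat\beta-\beta_0-B_N)=\frac1{\sqrt N}\sum_{i=1}^N\xi_i+o_p(1)
\ \xrightarrow{d}\ \mathcal N(0,V_\beta),\qquad V_\beta=\operatorname{Var}(\xi_1).
$$

*Moreover, $\Psi_{g,N}(y)\to\Psi_g(y)$ for every $y$ in the support of $F_g$.*

The centering $B_N$ and the covariance $V_\beta$ are those of IN, and their hypotheses imply ours. The final assertion is included to recover their full statement and plays no part in the proof of normality.

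Lemma 1 gives $B_N=O(\Delta^2)$, so Corollary 2 of IN follows at once.

**Corollary 1 (Negligible Bias).** *If, in addition, $\Delta^2=o(N^{-1/2})$, then $\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,V_\beta)$. For the grid $\tau_k=k/(K+1)$, this condition reads $K/N^{1/4}\to\infty$.*

**Remark 1.** Theorem 2 allows unbounded densities, as when $Q_g(t)=t^2$. It also allows atoms, as when $Q_g(t)=\max(t-\tfrac12,0)^3$. The density conditions of IN exclude both.

**Remark 2.** IN note that a known support endpoint may be added as an interpolation node. Our proofs cover this variant. Add $0$ or $1$ to the set onto which $\rho$ rounds, and set $\widehat Q_g=Q_g$ at the added node. This agrees with the convention $e(0)=e(1)=0$, and the adjacent end gap is then treated as an interior gap.

## 4 Conclusion

On any sequence of grids whose largest gap vanishes, a group with a smooth quantile function has a reconstructed mean equal to its sample mean, plus a deterministic bias, plus a remainder of smaller order than $N^{-1/2}$. This explains why quantile-only regression has the same asymptotic covariance as regression on sample means, and it can be proved from two Beta moments.

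We have not revisited IN's variance estimators or their results for fixed disclosure. Like their theorems, ours require bounded outcomes and a fixed number of groups. Identity (4) holds for any integrable outcome and may be useful in relaxing the first restriction.

## Supplemental Material A: Proofs

We drop the subscript $g$ when only one group is involved.

### A-1 Proof of Lemma 1

The integrand in (2) is at most $L|\rho(u)-u|\le L\Delta$ in absolute value. This proves the first bound. It also shows that the two end gaps together contribute at most $L\tau_1^2/2+L(1-\tau_K)^2/2\le L\Delta^2$.

Now let Assumption 3(ii) hold. On an interior gap $[\tau_k,\tau_{k+1}]$, the function $\rho(u)-u$ integrates to zero by symmetry. We may therefore subtract $Q'(\tau_k)(\rho(u)-u)$ from the integrand there. By the mean value theorem, what remains is $\{Q'(\theta)-Q'(\tau_k)\}(\rho(u)-u)$ for some $\theta$ in the gap, which is at most $M\Delta^2$ in absolute value. The interior gaps have total length at most one, so the second bound follows. ∎

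### A-2 Proof of Theorem 1

By (2), Lemma 1 and Assumption 4,

$$
|\hat m_g-m_g|\le|b_g|+\sum_{k=1}^Kw_k|\widehat Q_g(\tau_k)-Q_g(\tau_k)|=O_p(\Delta^a+r_N).
$$

Substitute this into (3), which has $G$ terms with $\widehat A_g=O_p(1)$. ∎

### A-3 Proof of Lemma 2

Put $U_{(0)}=0$ and $U_{(n+1)}=1$. Then $e(t)=U_{(j(t))}-t$, where $j(t)=\lceil nt\rceil$ for $t<1$ and $j(1)=n+1$. In all cases $|j(t)-(n+1)t|\le1$. Take $s\le t$, and set

$$
h=t-s,\qquad d=j(t)-j(s),\qquad \mu=\frac d{n+1},
$$

so that $|\mu-h|\le2/(n+1)$.

The vector of the $n+1$ spacings $U_{(i)}-U_{(i-1)}$ is uniformly distributed on the simplex, so the spacings are exchangeable. The difference $U_{(j(t))}-U_{(j(s))}$ is a sum of $d$ of them, and hence has the $\mathrm{Beta}(d,n+1-d)$ law of $U_{(d)}$. Its mean is $\mu$ and its variance is $\mu(1-\mu)/(n+2)$. These two formulas also hold in the constant cases $d=0$ and $d=n+1$. Therefore

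$$
E\{e(t)-e(s)\}^2=\frac{\mu(1-\mu)}{n+2}+(\mu-h)^2
\le\frac{\mu}{n+1}+\frac4{(n+1)^2}
\le\frac1n\Bigl(h+\frac6{n+1}\Bigr).
$$

The Cauchy–Schwarz inequality gives the first claim. For the second, take $s=0$ and note that $h+6/(n+1)\le4$. ∎

### A-4 Proof of Proposition 1

Condition on $n_g=n\ge1$. The outcomes in group $g$ are then $n$ independent draws from $F_g$, so we may represent them as $Q(U_1),\dots,Q(U_n)$ with independent uniform $U_i$. Because $Q$ is nondecreasing, $\widehat Q(t)=Q(U_{(\lceil nt\rceil)})$, whether or not there are ties. Thus

$$
Z(t)=\widehat Q(t)-Q(t)=Q(t+e(t))-Q(t).
\tag{A.1}
$$

Lemma 2 gives $E|Z(t)|\le L\,E|e(t)|\le2L/\sqrt n$. The weights sum to one, so the sum in Assumption 4 also has conditional expectation at most $2L/\sqrt n$. Since $P(n_g\ge\pi_gN/2)\to1$, Markov's inequality shows that this sum is $O_p(N^{-1/2})$. Now apply Theorem 1. ∎

### A-5 Proof of Lemma 3

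Condition on $n_g=n$ and use the representation (A.1). The function $Q'$ is Lipschitz on $(0,1)$, so it has limits at both endpoints. Extend $Q$ to $\mathbb R$ along its tangent lines at $0$ and $1$. On all of $\mathbb R$, the derivative $Q'$ is then bounded by $L$ and is Lipschitz with constant $M$.

By (A.1), $Z(t)=\int_0^{e(t)}Q'(t+z)\,dz$. Hence

$$
Z(t)-Z(s)=\int_{e(s)}^{e(t)}Q'(t+z)\,dz+\int_0^{e(s)}\{Q'(t+z)-Q'(s+z)\}\,dz,
$$

and so

$$
|Z(t)-Z(s)|\le L\,|e(t)-e(s)|+M\,|t-s|\,|e(s)|.
$$

Take $s=u$ and $t=\rho(u)$. By Lemma 2,

$$
\sqrt n\,E|Z(\rho(u))-Z(u)|\le L\sqrt{\Delta+\frac6{n+1}}+2M\Delta
$$

for every $u\in(0,1)$. Integrate over $u$, and use (4) and Tonelli's theorem. ∎

### A-6 Proof of Theorem 2

**Step 1: the normal limit.** Substitute $\hat m_g-m_g=(\bar Y_g-m_g)+D_g+b_g$ into (3). Since $\sum_g\hat\pi_gx_g(\bar Y_g-m_g)=\Sigma\,N^{-1}\sum_i\xi_i$, we obtain

$$
\sqrt N(\hat\beta-\beta_0-B_N)
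=\widehat\Sigma^{-1}\Sigma\,\frac1{\sqrt N}\sum_{i=1}^N\xi_i
+\sum_{g=1}^G\widehat A_g\sqrt N\,D_g
+\sum_{g=1}^G\sqrt N(\widehat A_g-A_g)\,b_g.
$$

The $\xi_i$ are i.i.d., bounded and centered, and they do not depend on $N$. The central limit theorem gives $N^{-1/2}\sum_i\xi_i\xrightarrow{d}\mathcal N(0,V_\beta)$. As $\widehat\Sigma\to_p\Sigma$, the first term equals $N^{-1/2}\sum_i\xi_i+o_p(1)$.

For the second term, Lemma 3 shows that $E(\sqrt N|D_g|\mid n_g=n)\to0$ uniformly over $\pi_gN/2\le n\le N$. Since $P(n_g\ge\pi_gN/2)\to1$, Markov's inequality gives $\sqrt N D_g=o_p(1)$. As $\widehat A_g=O_p(1)$, the second term is $o_p(1)$.

For the third term, $\operatorname{Var}(\hat\pi_g)\le1/N$ gives $\hat\pi_g-\pi_g=O_p(N^{-1/2})$. The vector $\widehat A_g$ is a smooth function of $(\hat\pi_1,\dots,\hat\pi_G)$ near $(\pi_1,\dots,\pi_G)$, so $\sqrt N(\widehat A_g-A_g)=O_p(1)$. Since $|b_g|\le L\Delta\to0$, the third term is $o_p(1)$. This proves the expansion, and Slutsky's theorem gives the limit.

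**Step 2: the limit of $\Psi_{g,N}$.** Fix $y\in[Q(0),Q(1)]$, and let $v$ be the smallest point of $[0,1]$ with $Q(v)=y$. Then $y\le Q(t)$ if and only if $t\ge v$. The function $\varphi(t)=(t-\mathbf 1\{t\ge v\})Q'(t)$ is bounded, and it is continuous except possibly at $v$. Since $\rho(u)\to u$, bounded convergence and integration by parts give

$$
\sum_{k=1}^Kw_k\varphi(\tau_k)=\int_0^1\varphi(\rho(u))\,du
\ \longrightarrow\ \int_0^1\varphi(u)\,du=\{Q(1)-m\}-\{Q(1)-y\}=y-m.
$$

Multiplying by $\Sigma^{-1}x_g$ yields $\Psi_{g,N}(y)\to\Psi_g(y)$. ∎
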